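# Equilibrium selection in state based potential games with arbitrary state dynamics

Claude

*Autonomous unpublished manuscript*

**Abstract.** Marden (2012) showed that log-linear learning selects the potential maximizers of a finite state based game under several restrictions. The potential must ignore the state, the state process must be irreducible and aperiodic under each action profile, and each unilateral utility change must be at most the change in potential, with equality in some state. We introduce a rule, *path based log-linear learning*, that needs only an inequality of this kind. The potential may depend on the state, and the transition function is arbitrary. Every stochastically stable outcome is a recurrent maximizer of a canonical potential. When all potentials of the game have the same recurrent maximizers, as they do under Marden's hypotheses, these maximizers are exactly the stochastically stable outcomes. The guarantee comes with a finite time bound. The rule requires a synchronized counter, one private bit per agent, and some observation of the other agents' moves. Among time-homogeneous rules that see the state only through utilities, its number of memory states is worst-case optimal up to a constant factor. We also give four-agent games satisfying Marden's hypotheses in which the new rule needs polynomial time, while log-linear learning needs exponential time at every fixed temperature.

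*Keywords:* Game theory; Distributed control; Equilibrium selection; Stochastic stability

## 1. Introduction

In many multiagent systems, a decision changes the environment in which later decisions are evaluated. A vehicle that abandons a task may lose its priority there, and reversing the decision need not restore that priority. State based potential games (Marden, 2012) model such systems by adding a controlled Markov state to a potential game (Monderer & Shapley, 1996). Their equilibria can differ greatly in quality, so a designer needs learning rules that select the potential maximizers.

Without a state, log-linear learning achieves this (Blume, 1993; Marden & Shamma, 2012). Theorem 5.1 of Marden (2012) extends the guarantee to state based games in which the potential is state invariant, the state mixes under every fixed action profile, and every deviation is valued exactly in some state. The agents can then reach a suitable state for any deviation simply by waiting. The theorem does not cover general state based potential games, where the potential depends on the state and waiting cannot undo a state transition.

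Later work has addressed neighboring questions. Li, Xing, He, and Cheng (2020) obtain convergence to recurrent state equilibria under an accessibility condition, without selecting among them. Collins, Hines, Barboza, and Brown (2021) obtain selection in binary-action history-dependent games that compare monotonically with a fixed potential game. Zhang, Zardini, Ozdaglar, Shamma, and Li (2024) select optimal policies in finite-horizon Markov potential games, with agents that store values for every state and joint action. Maddux, Ouhamma, and Kamgarpour (2024) give finite time guarantees for log-linear learning in games without a state. To our knowledge, no earlier selection theorem covers state dependent potentials with arbitrary transitions in Marden's model.

Our first contribution is such a theorem. We define a class of finite games that contains both the exact state based potential games and the games in Marden's selection theorem. Our rule accepts a whole path of play with a probability that is log-linear in the sum of the agents' utility changes along it. Theorem 4.1 shows that, for a sufficiently long path and a valid bound on utility changes, play concentrates at low temperature on the recurrent maximizers of a canonical potential.

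A game may have several potentials with different recurrent maximizers. No rule can then select exactly the recurrent maximizers of each. Theorem 4.1 shows that this is the only obstruction: whenever the potentials agree, the stochastically stable set is exactly their common set of recurrent maximizers. Theorem 4.2 removes the need to know any parameter of the game other than the number of agents and the type of potential, and gives almost sure convergence in frequency.

The rule asks more of the agents than log-linear learning does. Each keeps a synchronized counter and one private bit. In the games of Marden's theorem, each agent also observes whether anyone else changed action. In general exact games, each agent observes the action profile. No agent needs the transition function, the identity of the state, or another agent's utility.

Our second contribution shows why a different rule is needed. Proposition 5.1 gives one-agent exact games with a unique potential in which log-linear learning selects the wrong equilibrium. In these games, every time-homogeneous rule that sees the state only through utilities needs at least about a quarter as many memory states as ours. Proposition 5.2 shows that the new rule can be exponentially faster than fixed-temperature log-linear learning even under Marden's hypotheses. Section 6 applies the results to resource allocation.

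Several ingredients are borrowed. Content and discontent moods go back to Young (2009). Multiplying private acceptance probabilities to obtain a sum of utilities in the exponent is an idea of Pradelski and Young (2012) and Marden, Young, and Pao (2014); we apply it to utility differences along a path. Synchronized phases appear in Foster and Young (2006) and Arslan and Yüksel (2017). Our canonical potential is, up to sign, the available storage of Willems (1972), and constructing potentials from extremal paths is standard (Rochet, 1987).

## 2. Preliminaries

### 2.1. Background: state based games

A state based game has agents $N=\{1,\dots,n\}$, finite action sets $\mathcal A_i$ with product $\mathcal A$, a finite state space $X$, utilities $U_i:\mathcal A\times X\to\mathbb R$, and transition probabilities $P(y|a,x)$. We omit agents with a single action, so $|\mathcal A_i|\ge2$. In period $t$ the agents choose $a(t)$, and then $x(t+1)$ is drawn from $P(\cdot|a(t),x(t))$.

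Let $X(a)$ be the set of states $y$ with $P(y|a,x)>0$ for some $x$. We follow the pair

$$z(t)=[a(t-1),x(t)]\in Z:=\{[a,x]:x\in X(a)\},\qquad t\ge1 .$$

The *idle chain* on $Z$ holds the action profile fixed and moves from $[a,x]$ to $[a,y]$ with probability $P(y|a,x)$. A pair is *recurrent* if it is recurrent for this chain. A *recurrent state equilibrium* is a recurrent pair $[a,x]$ such that $a$ is a Nash equilibrium of $\{U_i(\cdot,y)\}$ for every $[a,y]$ in its recurrent class.

**Definition 2.1** (Marden, 2012, Definition 3.2). A function $\Phi:\mathcal A\times X\to\mathbb R$ is an *exact potential* if, for all $a$, $x$, $i$ and $a_i'$,

$$U_i(a_i',a_{-i},x)-U_i(a,x)=\Phi(a_i',a_{-i},x)-\Phi(a,x),$$

and $\Phi(a,y)\ge\Phi(a,x)$ whenever $P(y|a,x)>0$. A game with such a function is called *exact*.

### 2.2. Background: state based log-linear learning

In each period of state based log-linear learning, agent $i$ is selected with probability $1/(n+1)$, and nobody is selected with the remaining probability. The selected agent draws one of its other actions uniformly. It adopts that action with probability $1/(1+e^{-g/\tau})$, where $g$ is its utility change at the current state and $\tau>0$ is the temperature.

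For a time-homogeneous finite memory rule and a given initial condition, let

$$\mu_\tau(z)=\lim_{T\to\infty}\frac1T\sum_{t=1}^T\Pr[z(t)=z].$$

The limit exists because play and memory together form a finite Markov chain. A pair $z$ is *stochastically stable* if $\mu_\tau(z)$ does not tend to zero as $\tau\to0$.

**Definition 2.2.** A game is *tight* with potential $\phi:\mathcal A\to\mathbb R$ if the following hold for every profile $a$, every agent $i$, and every $b=(b_i,a_{-i})$:

- (T1) $P(\cdot|a,\cdot)$ is irreducible and aperiodic on $X(a)$.
- (T2) $U_i(b,x)-U_i(a,x)\le\phi(b)-\phi(a)$ for all $x\in X(a)$.
- (T3) Equality holds in (T2) for some $x\in X(a)$.

**Theorem 2.1** (Marden, 2012, Theorem 5.1). *In a tight game, a pair $[a,x]\in Z$ is stochastically stable under state based log-linear learning exactly when $a$ maximizes $\phi$.*

Marden also requires $\phi$ to be an ordinal potential. As in his footnote 4 and Section 7.1, we read this requirement on $Z$, where it follows from (T2).

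## 3. Potentials and their maximizers

### 3.1. Definition of $r$-potentials

Fix $r\in\{1,n\}$. A *move* is a transition $[a,x]\to[b,y]$ in $Z$ such that $P(y|b,x)>0$ and $a,b$ differ in at most $r$ coordinates. It is *idle* if $b=a$. The gain of agent $i$ is

$$g_i(a,b,x)=U_i(b_1,\dots,b_i,a_{i+1},\dots,a_n,x)-U_i(b_1,\dots,b_{i-1},a_i,\dots,a_n,x).$$

An agent that repeats its action gains zero, and an agent that deviates alone gains $U_i(b,x)-U_i(a,x)$. The *gain of a move* is $\sum_i g_i$. A *path* is a possibly empty sequence of consecutive moves, and its gain is the sum of their gains.

**Definition 3.1.** A function $\psi:Z\to\mathbb R$ is an *$r$-potential* if every move $z\to w$ has gain at most $\psi(w)-\psi(z)$.

An $r$-potential does not decrease along idle moves. It is therefore constant on each recurrent class and attains its maximum at a recurrent pair. Write $\mathcal M(\psi)$ for the set of recurrent pairs that maximize $\psi$.

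**Definition 3.2.** A game with an $r$-potential is *$r$-determinate* if $\mathcal M(\psi)$ is the same for all $r$-potentials $\psi$.

Determinacy can fail. For instance, if the state never changes, any function of the state can be added to a potential. Play depends on the game and not on the potential chosen to describe it. Hence a stochastically stable set can equal $\mathcal M(\psi)$ for every $r$-potential $\psi$ only if the game is $r$-determinate.

### 3.2. The equilibria to be selected

Suppose an $r$-potential exists. Closed paths then have nonpositive gain, so deleting a cycle from a path never lowers its gain. Let $D(z,w)$ be the largest gain of a path from $z$ to $w$, with $D(z,w)=-\infty$ if there is none. Let $\ell$ be the least positive integer such that every finite $D(z,w)$ is attained within $\ell$ moves. Then $\ell\le|Z|-1$. Define

$$v(z)=\max_{w\in Z}D(z,w)\ge0,\qquad \mathcal S_\eta=\{z\text{ recurrent}:v(z)\le\eta\},\qquad \mathcal S=\mathcal S_0 .$$

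Thus $\mathcal S$ consists of the recurrent pairs from which no path has positive gain. We call $-v$ the *canonical potential*.

**Lemma 3.1.** *Suppose the game has an $r$-potential.*

1. *The function $-v$ is an $r$-potential, and $\mathcal S=\mathcal M(-v)=\bigcup_\psi\mathcal M(\psi)$, where the union is over all $r$-potentials.*
2. *Every pair in $\mathcal S$ is a recurrent state equilibrium.*
3. *If the game is $r$-determinate, then $D(z,w)=v(z)$ for all $z\in Z$ and $w\in\mathcal S$.*
4. *If an $r$-potential $\psi$ satisfies $D(z,w)=\psi(w)-\psi(z)$ for all $z,w$, then it is unique up to a constant. In that case the game is $r$-determinate and $v=\max\psi-\psi$.*

**Proof.** (1) If a path from $z$ to $w$ has gain $\Gamma$, concatenation gives

$$\Gamma+v(w)\le v(z).\tag{1}$$

Hence $-v$ is an $r$-potential. Every $r$-potential satisfies $0\le v\le\max\psi-\psi$, so $\mathcal M(\psi)\subseteq\mathcal S$. In particular $\min v=0$, and so $\mathcal M(-v)=\mathcal S$.

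(2) If $z\in\mathcal S$, then $v$ vanishes on the recurrent class of $z$. No unilateral deviation from a pair in that class has positive gain.

(3) Fix $z$ and shift an $r$-potential $\psi$ so that $\psi<0$. Put $\psi_z=\max\{D(z,\cdot),\psi\}$. For a move $w\to w'$ with gain $g$, we have $D(z,w')\ge D(z,w)+g$ and $\psi(w')\ge\psi(w)+g$. Thus $\psi_z$ is an $r$-potential, and its maximum is $v(z)\ge0$. By determinacy and part (1), $\psi_z(w)=v(z)$ for every $w\in\mathcal S$. Since $\psi(w)<0$, this means $D(z,w)=v(z)$.

(4) Any $r$-potential $\psi'$ satisfies $\psi'(w)-\psi'(z)\ge D(z,w)=\psi(w)-\psi(z)$. Exchanging $z$ and $w$ gives equality. The remaining claims follow from the definitions. ∎

### 3.3. Connection to tight and exact games

Tight games correspond to $r=1$ and exact games to $r=n$. For an exact potential $\Phi$, let $\mathcal M(\Phi)$ be the set of recurrent pairs that maximize $\Phi$ over $\mathcal A\times X$. Let $d=\max_a|X(a)|$.

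**Lemma 3.2.** *A tight game is $1$-determinate. Every pair in $Z$ is recurrent, $v(a,x)=\max\phi-\phi(a)$, and $\ell\le(n+1)d$.*

**Proof.** By (T2), $\phi$ is a $1$-potential, and by (T1), all pairs are recurrent. To go from $[a,x]$ to $[b,y]$, change the differing coordinates one at a time. Before each change, use at most $d-1$ idle moves to reach a state given by (T3). Finish with at most $d-1$ idle moves to reach $y$. This path has at most $(n+1)d$ moves and gain $\phi(b)-\phi(a)$. Now apply Lemma 3.1(4). ∎

**Lemma 3.3.** *An exact game has an $n$-potential. The sets $\mathcal M(\psi)$ of its $n$-potentials are precisely the sets $\mathcal M(\Phi)$ of its exact potentials.*

**Proof.** Let $\Phi$ be an exact potential. The gain of a move $[a,x]\to[b,y]$ telescopes to $\Phi(b,x)-\Phi(a,x)$, which is at most $\Phi(b,y)-\Phi(a,x)$. So $\Phi$ restricts to an $n$-potential. Its maxima over $Z$ and over $\mathcal A\times X$ agree, because one state transition leads into $Z$ without lowering $\Phi$.

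Conversely, let $\psi$ be an $n$-potential, and set

$$c(x)=\min\{\psi(b,y)-\Phi(b,x):\ b\in\mathcal A,\ P(y|b,x)>0\},\qquad \Phi'(a,x)=\Phi(a,x)+c(x).$$

Definition 3.1 gives $\psi\le\Phi'$ on $Z$. Together with the definition of $c$, this yields

$$\Phi'(b,x)\le\psi(b,y)\le\Phi'(b,y)\qquad\text{whenever }P(y|b,x)>0 .$$

Hence $\Phi'$ is an exact potential and $\max\Phi'=\max\psi$. If $[b,x]$ is recurrent, then $\psi(b,y)=\psi(b,x)$ in this display, so $\Phi'(b,x)=\psi(b,x)$. Therefore $\mathcal M(\Phi')=\mathcal M(\psi)$. ∎

**Example 3.1.** Consider an exact game in which every state can be reached from every other under some sequence of action profiles, and no chain $P(\cdot|a,\cdot)$ on $X$ has transient states. These chains may be reducible or periodic, and $\Phi$ may depend on the state. Here $\Phi(b,y)=\Phi(b,x)$ whenever $P(y|b,x)>0$, so for $r=n$ each move gains exactly its change in $\Phi$. Any pair $[b,y]$ can be reached by steering to a state $x$ with $P(y|b,x)>0$ and then playing $b$. By Lemma 3.1(4), the game is $n$-determinate.

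## 4. Equilibrium selection under arbitrary state dynamics

### 4.1. Path based log-linear learning

Besides $r$, the rule has a path length $L$, a constant $B>0$, and a temperature $\tau>0$. Put

$$\delta=e^{-(nL+1)B/\tau},\qquad \Lambda=L+1+1/\delta .$$

To *switch* means to choose uniformly among one's other actions. All randomizations are private and independent. Play is divided into *episodes*, the first of which starts in period 1. Every agent starts each episode *content*.

**Search ($L$ periods).** In each period, every agent switches with probability $1/(n+1)$ and otherwise repeats its action. An agent that switched together with at least $r$ others becomes *discontent*. Every other content agent $i$ remains content with probability

$$\min\left\{1,\ \exp\frac{g_i(a(t-1),a(t),x(t))-B}{\tau}\right\}.\tag{2}$$

Discontent agents remain so until the episode ends.

**Vote (one period).** Content agents repeat their actions and discontent agents switch. If anyone switches, the episode ends. Otherwise the agents enter the rest phase.

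**Rest.** In each period, every agent switches with probability $1-(1-\delta)^{1/n}$ and otherwise repeats its action. The episode ends with the first period in which anyone switches. A rest phase therefore has geometric length with mean $1/\delta$.

For $r=1$, an agent needs only its own utility change and whether anyone else switched. For $r=n$, it computes its gain from the last two action profiles. Apart from these observations, each agent uses $2L+3$ memory states. The choice $L=|Z|-1$ is always long enough and gives $2|Z|+1$ states.

### 4.2. Main results

Let $p$ be the smallest positive transition probability, let $m=\max_i|\mathcal A_i|-1$, and put

$$\kappa=\frac{p}{e\,((n+1)m)^r}.$$

Let $H<\infty$ be the largest expected time for the idle chain to reach a recurrent pair.

**Theorem 4.1.** *Consider a finite state based game with an $r$-potential and any transition function. Suppose the agents follow path based log-linear learning, with $L\ge\ell$ and with $B>0$ at least as large as every individual gain $g_i$ of a move. The following hold from every initial pair.*

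1. *For all $\tau>0$, $\eta\in(0,B]$ and $T\ge1$,*
$$\frac1T\sum_{t=1}^T\Pr[z(t)\notin\mathcal S_\eta]\le(L+H+2)\,\kappa^{-L}e^{-\eta/\tau}\left(1+\frac\Lambda T\right).\tag{3}$$
2. *As $\tau\to0$, $\mu_\tau(\mathcal S)\to1$. Thus every stochastically stable pair is a recurrent state equilibrium that maximizes the canonical potential.*
3. *If the game is $r$-determinate, then $\liminf_{\tau\to0}\mu_\tau(w)>0$ for every $w\in\mathcal S$. Thus, for every $r$-potential $\psi$, a pair is stochastically stable if and only if it belongs to $\mathcal M(\psi)$.*

The proof is in the Appendix. Without determinacy, a selected pair need not maximize a particular potential that the designer has in mind. Lemmas 3.1–3.3 give the following two special cases.

**Corollary 4.1.** *In an exact game, take $r=n$ and $L,B$ as in Theorem 4.1. There is an exact potential that every stochastically stable pair maximizes. If all exact potentials have the same recurrent maximizers, these are exactly the stochastically stable pairs.*

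**Corollary 4.2.** *In a tight game, take $r=1$, $L=(n+1)d$, and $B$ as in Theorem 4.1. A pair $[a,x]\in Z$ is stochastically stable if and only if $a$ maximizes $\phi$. Moreover, let $\eta\in(0,B]$, $\varepsilon\in(0,1)$ and $J=2(L+2)\kappa^{-L}/\varepsilon$. If*

$$\tau=\frac{\eta}{\log J},\qquad T\ge L+1+J^{(nL+1)B/\eta},$$

*then the expected fraction of periods $t\le T$ with $\phi(a(t-1))<\max\phi-\eta$ is at most $\varepsilon$.*

The last claim is (3) with $H=0$ and $T\ge\Lambda$. For fixed $n$, $d$ and $B/\eta$, the time is polynomial in $m$, $1/p$ and $1/\varepsilon$. The degree is large, and we have not optimized it.

The guarantee also tolerates errors in (T3). If equality there holds only to within $\zeta$, the path in Lemma 3.2 gives $v(a,x)\ge\max\phi-\phi(a)-n\zeta$. Every stochastically stable profile is then within $n\zeta$ of the maximum.

If the rule may vary with time, the parameters need not be tuned to the game.

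**Theorem 4.2.** *For each $n$ and $r\in\{1,n\}$, there is one deterministic schedule of parameters and restarts for path based log-linear learning with the following property. In every finite $n$-agent game with an $r$-potential, and from every initial pair,*

$$\frac1T\,\bigl|\{t\le T:z(t)\in\mathcal S\}\bigr|\longrightarrow1\qquad\text{almost surely.}$$

## 5. Limitations of simpler rules

### 5.1. Memory

For a single agent, a *utility based rule with $S$ memory states* draws the next action and memory state from a fixed distribution. This distribution may depend on the current memory state, the previous action, and the function $U(\cdot,x(t))$. It is otherwise arbitrary and may be tailored to the game. At each temperature, both state based and path based log-linear learning have this form.

**Proposition 5.1.** *For every $k\ge4$ there is a one-agent exact game with two actions and $|Z|=2k$ that has the following properties.*

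1. *Its potential on $Z$ is unique up to a constant and has a unique maximizer $z^*$.*
2. *Under state based log-linear learning, $z^*$ is not stochastically stable.*
3. *From a suitable initial pair, every utility based rule with $S<k$ memory states spends an expected long-run fraction of at most $1-2^{-S}$ of the time at $z^*$.*

Selection in this game therefore requires at least $|Z|/2$ memory states, while Theorem 4.1 achieves it with $2|Z|+1$.

**Proof.** Arrange the states $1,\dots,2k$ in a cycle and let the actions be $0$ and $1$. The next state $x^+(a,x)$ is $x$ if $a\equiv x\pmod2$, and is the successor of $x$ otherwise. Define

$$h(2j-1)=j,\qquad h(2j)=j-1\quad(1\le j\le k),\qquad U(a,x)=h(x^+(a,x))-h(x).$$

Repeating an action leaves the new state unchanged, so $\Phi(a,x)=h(x^+(a,x))$ is an exact potential. The set $Z$ consists of the pairs with $a\equiv x\pmod 2$, and we identify it with the cycle.

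A switch advances the state by one. Its gain $g(x)$ is $-1$ at odd states, $2$ at even states other than $2k$, and $2-k$ at state $2k$. Every move gains its change in $h$, so Lemma 3.1(4) proves part (1), with $z^*=2k-1$.

Under state based log-linear learning, the stationary probability of $x$ is proportional to its mean holding time, and hence to $1+e^{-g(x)/\tau}$. Since $2-k<-1$, this distribution concentrates on $2k$. This proves part (2).

For part (3), start at state 1 and fix $\lambda\in(0,1)$. Let $\alpha_j(s)$ be the expected sum of $\lambda^t$ over the periods $t$ at which the process arrives at state $2j-1$ with memory $s$. Period 1 counts as an arrival.

The agent's observations are identical at all odd states. They are also identical at all even states other than $2k$. By the strong Markov property, the row vectors $\alpha_j$ therefore satisfy $\alpha_{j+1}=\alpha_jQ$ for $j<k$, with a single substochastic $S\times S$ matrix $Q$. Here $Q(s,s')$ is the discounted probability of arriving at the next odd state with memory $s'$.

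Likewise, the expected discounted duration of a visit to an odd state is a function $q(s)$ of the memory on arrival. Hence

$$u_j:=\mathbb E\sum_{t\ge1}\lambda^t\,\mathbf 1\{x(t)=2j-1\}=\alpha_1Q^{j-1}q,\qquad 1\le j\le k .$$

The eigenvalues of $Q$ lie in the closed unit disc, so its characteristic polynomial $\xi^S+\sum_{i=1}^Sc_i\xi^{S-i}$ has $|c_i|\le\binom Si$. Since $S<k$, the Cayley–Hamilton theorem gives

$$u_k=-\sum_{i=1}^Sc_iu_{k-i}\le(2^S-1)\sum_{j<k}u_j\le(2^S-1)\left(\frac\lambda{1-\lambda}-u_k\right).$$

Thus $(1-\lambda)u_k/\lambda\le1-2^{-S}$. As $\lambda\to1$, the left side tends to the expected long-run fraction of time at $z^*$. ∎

### 5.2. Convergence time

Consider potential games without a state whose potential takes values in $[0,1]$. For a fixed number of agents and a fixed accuracy, log-linear learning reaches near-maximal potential in time polynomial in the number of actions (Maddux et al., 2024). This fails in tight games.

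**Proposition 5.2.** *There is an absolute constant $C$ such that, for every sufficiently large $m$, there is a tight game with four agents, $m+1$ actions per agent, $0\le\phi\le1$ and $\max\phi=1$ that has the following properties.*

1. *From a suitable initial profile, state based log-linear learning satisfies*
$$\frac1T\sum_{t=0}^{T-1}\Pr[\phi(a(t))>1/2]\le\frac Cm$$
*for every fixed $\tau>0$ and every $T\le e^{m/3}$.*
2. *For each $\varepsilon\in(0,1)$ and from every initial pair, path based log-linear learning with suitable parameters spends an expected fraction of at least $1-\varepsilon$ of the first $T$ periods at profiles with $\phi\ge3/4$, for every $T\ge(m/\varepsilon)^C$.*

The construction, given in the Appendix, uses a long path on which the potential rises slowly. Long improvement paths also underlie lower bounds for other dynamics (Panageas, Patris, Skoulakis, & Cevher, 2023). Here the state often conceals the next improvement, which makes log-linear learning drift downhill.

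## 6. Illustration: distributed resource allocation

Let $\mathcal R$ be a finite set of resources, each with a submodular welfare function $W_\rho:2^N\to\mathbb R$. Agent $i$ chooses a set $a_i\in\mathcal A_i\subseteq2^{\mathcal R}$, and the objective is $W(a)=\sum_\rho W_\rho(\{i:\rho\in a_i\})$.

Following the priority design of Marden and Wierman (2013), the state consists of a queue of users at each resource. Departing users are deleted and newcomers are appended, with ties broken by index. Agent $i$ receives $W_\rho(I\cup\{i\})-W_\rho(I)$ from each resource it chooses. Here $I$ is the set of agents ahead of $i$ in the queue, or the whole queue if $i$ is not in it.

Queues do not change while the allocation is fixed, so (T1) fails whenever two agents can share a resource. To apply Theorem 2.1, Marden (2012, Section 7.1) adds a rule that reshuffles the queues at random. With our learning rule, reshuffling is unnecessary provided that agents may release resources freely.

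**Claim 1.** *Suppose each $\mathcal A_i$ is closed under taking subsets. Use path based log-linear learning with $r=1$, $L=2n|\mathcal R|$, and $B$ as in Theorem 4.1, and do not reshuffle the queues. Then $[a,x]\in Z$ is stochastically stable if and only if $a$ maximizes $W$.*

**Proof.** Every pair in $Z$ is fixed by the idle chain and so is recurrent. In a unilateral move, each added resource contributes the same amount to the gain and to the change in $W$. By submodularity, each released resource costs the agent at least as much as it costs $W$, with equality if the agent is last in that queue. Hence $W$ is a $1$-potential.

To travel between any two pairs, first empty the queues by removing one last entry at a time. Then build the desired queues one entry at a time. Closure under subsets makes all these moves feasible. There are at most $2n|\mathcal R|$ of them, and each gains exactly its change in $W$. Lemma 3.1(4) and Theorem 4.1 now apply. ∎

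## 7. Conclusions

In a finite state based potential game, the recurrent potential maximizers can be selected whenever the game determines them. Neither mixing of the state nor state invariance of the potential is needed. The agents evaluate whole paths of play, and a worst-case cost in memory is unavoidable for time-homogeneous utility based rules. It remains open whether the synchronized start can be removed at the same memory cost, and how far the dependence of the time bound on $L$ can be reduced.

## Appendix

The proof of Theorem 4.1 has two steps. Lemma A.1 estimates how one episode divides its time, relative to the best path from the pair at which it starts. Lemma A.2 turns these estimates into time averages. Because the estimates hold for every starting pair, we need no information about the distribution of starting pairs. This is why the transition function can be arbitrary.

### A.1. Proof of Theorem 4.1

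Fix $\eta\in(0,B]$ and put $\theta=(L+H+2)\kappa^{-L}e^{-\eta/\tau}$.

**Lemma A.1.** *Condition on the history up to the start of an episode, and let $\bar T$ be the conditional expected length of the episode.*

1. *The expected number of its periods with $z(t)\notin\mathcal S_\eta$ is at most $\theta\bar T$.*
2. *The expected number of its periods with $a(t)\ne a(t-1)$ is at most $\theta\bar T$.*
3. *If the game is $r$-determinate and $\mathcal C\subseteq\mathcal S$ is a recurrent class, the expected number of its periods with $z(t)\in\mathcal C$ is at least $\kappa^L\bar T/(L+2)$.*

**Proof.** Let the episode start at $z$, and put $R=e^{(v(z)+B)/\tau}$.

Actions during the search do not depend on moods. Since $(n/(n+1))^n\ge1/e$, each specified move has probability at least $\kappa$. Each specified path of $L$ moves from $z$ thus has probability at least $\kappa^L$.

If more than $r$ agents switch in some search period, the vote fails. Otherwise the search follows a path, say with gain $\Gamma$. Given this path, multiplying (2) over agents and periods shows that the vote succeeds with probability $e^{(\Gamma-nLB)/\tau}$. The expected number of rest periods given the path is therefore

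$$e^{(\Gamma-nLB)/\tau}/\delta=e^{(\Gamma+B)/\tau}.\tag{4}$$

Every path from $z$ has $\Gamma\le v(z)$. Some path of at most $\ell$ moves attains $v(z)$, and idle moves extend it to length $L$ without changing its gain. Consequently

$$\kappa^LR\le\bar T\le L+1+R\le(L+2)R.\tag{5}$$

(1) Let $w$ be the endpoint of the search. The pairs $z(t)$ in the rest periods follow the idle chain from $w$, so the expected number of them that are not recurrent is at most $H$.

Idle moves do not increase $v$. A rest period with $v(z(t))>\eta$ therefore requires $v(w)>\eta$, which forces $\Gamma<v(z)-\eta$ by inequality (1). By (4), the expected number of such periods is at most $Re^{-\eta/\tau}$.

Since $\eta\le B$, we have $Re^{-\eta/\tau}\ge1$. Including the search and vote periods, the expected number of periods outside $\mathcal S_\eta$ is at most

$$L+1+H+Re^{-\eta/\tau}\le(L+H+2)Re^{-\eta/\tau}\le\theta\bar T .$$

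(2) The profile changes at most $L+2$ times in an episode, and $L+2\le(L+H+2)Re^{-\eta/\tau}\le\theta\bar T$.

(3) By Lemma 3.1(3), some path of at most $\ell$ moves leads from $z$ to $\mathcal C$ with gain $v(z)$. Extend it to length $L$ by idle moves. The extension and any subsequent rest periods remain in $\mathcal C$. By (4), this path contributes at least $\kappa^LR$ expected periods in $\mathcal C$. The claim follows from the upper bound in (5). ∎

**Lemma A.2.** *Suppose some periods are marked. Suppose that in every episode, conditionally on the preceding history, the expected number of marked periods is at most $\alpha$ times the expected length. Then the expected number of marked periods among $1,\dots,T$ is at most $\alpha(T+\Lambda)$.*

**Proof.** Let episode $j$ have length $T_j$ and $Y_j$ marked periods. Let $I_j$ indicate that it starts no later than period $T$. This indicator is determined by the history preceding the episode, and it vanishes for $j>T$. Hence

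$$\mathbb E\sum_jI_jY_j\le\alpha\,\mathbb E\sum_jI_jT_j .$$

The left side bounds the quantity of interest. The sum $\sum_jI_jT_j$ is the last period of the episode that contains $T$. The length of a rest phase is memoryless, so the expected remainder of this episode after period $T$ is at most $L+1+1/\delta=\Lambda$. ∎

We now complete the proof. Lemmas A.1(1) and A.2 give part (1) of the theorem.

Since $Z$ is finite, we may fix $\eta\in(0,B]$ so small that $\mathcal S_\eta=\mathcal S$. Letting $T\to\infty$ gives $\mu_\tau(Z\setminus\mathcal S)\le\theta$, and $\theta\to0$ as $\tau\to0$. With Lemma 3.1, this proves part (2).

For part (3), let $w\in\mathcal S$ have recurrent class $\mathcal C$. Mark the periods spent outside $\mathcal C$. Lemmas A.1(3) and A.2 give

$$\mu_\tau(\mathcal C)\ge\kappa^L/(L+2).$$

Let $K_0$ be the transition matrix of the idle chain. For each pair $w'$, the quantities $\Pr[z(t+1)=w']$ and $\sum_z\Pr[z(t)=z]K_0(z,w')$ differ by at most $\Pr[a(t)\ne a(t-1)]$. Lemmas A.1(2) and A.2 therefore give $\|\mu_\tau-\mu_\tau K_0\|_\infty\le\theta$.

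It follows that every limit point of $\mu_\tau$ as $\tau\to0$ is stationary for $K_0$. Its restriction to $\mathcal C$ is then a multiple of the stationary distribution $\pi_{\mathcal C}$ of that class. Hence

$$\liminf_{\tau\to0}\mu_\tau(w)\ge\frac{\kappa^L}{L+2}\,\pi_{\mathcal C}(w)>0 .$$

Finally, determinacy and Lemma 3.1(1) give $\mathcal S=\mathcal M(\psi)$ for every $r$-potential $\psi$. ∎

### A.2. Proof of Theorem 4.2

A *block of level $j$* starts a new episode and runs the rule with $L=B=j$ and $\tau=j^{-2}$. It lasts $T^{(j)}=\lceil\Lambda\rceil$ periods, with $\Lambda$ evaluated at these parameters. The numbers $T^{(j)}$ increase to infinity. Let the $k$th block have the largest level $j(k)$ for which $T^{(j(k))}\le T^{(1)}k^{1/3}$. Then $j(k)\to\infty$, and the schedule depends only on $n$.

Fix a game and choose $\eta\in(0,1]$ with $\mathcal S_\eta=\mathcal S$. Theorem 4.1 applies at every sufficiently large level. Let $Y_k$ count the periods of block $k$ spent outside $\mathcal S$, and let $\bar Y_k$ be its expectation given the earlier blocks. For large $k$, writing $j=j(k)$, inequality (3) gives

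$$\bar Y_k\le2(j+H+2)\kappa^{-j}e^{-\eta j^2}\,T^{(j)}.$$

The coefficient of $T^{(j)}$ tends to zero. Thus $\sum_{i\le k}\bar Y_i$ is a vanishing fraction of the length of the first $k$ blocks.

The martingale differences $Y_k-\bar Y_k$ are bounded in absolute value by $T^{(1)}k^{1/3}$, so $\sum_kk^{-2}\,\mathbb E(Y_k-\bar Y_k)^2<\infty$. The $L^2$ martingale convergence theorem and Kronecker's lemma give $\sum_{i\le k}(Y_i-\bar Y_i)=o(k)$ almost surely. The first $k$ blocks last at least $k$ periods, and the next block lasts $o(k)$ periods. The fraction of time outside $\mathcal S$ therefore tends to zero almost surely. ∎

### A.3. Proof of Proposition 5.2

*Step 1: the game.* Let $\mathcal A_i=\{0,\dots,m\}$ for $i=1,\dots,4$, and let $k=4(m-1)$. Define a *staircase* $a^0,\dots,a^k$ by starting at $(1,1,1,1)$ and raising coordinates $1,2,3,4,1,2,\dots$ by one in turn. Two staircase profiles differ in exactly one coordinate only if they are consecutive. Each value of each coordinate occurs in at most four staircase profiles.

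Let $o=(0,0,0,0)$. Put $\phi(a^j)=j/k$, $\phi(o)=1/2$, and $\phi=0$ elsewhere.

Let $X=\mathcal A\times\{0,1\}$. After profile $b$ is played, the next state is $(b,1)$ with probability $1/4$ and $(b,0)$ otherwise. All agents have the utility

$$U(b,(a,\xi))=\begin{cases}-1&\text{if }\xi=0\text{ and }(a,b)=(a^j,a^{j+1})\text{ for some }j,\\ \phi(b)-\phi(a)&\text{otherwise.}\end{cases}$$

Here $X(a)=\{a\}\times\{0,1\}$. Conditions (T1)–(T3) hold, with equality in (T2) at $\xi=1$. We have $d=2$ and $p=1/4$, and all unilateral gains are at most 1. Corollary 4.2 with $B=1$ and $\eta=1/4$ proves part (2).

For part (1), start at $o$. Put $\beta=1/\tau$ and $\sigma(s)=1/(1+e^{-s})$. The bits $\xi$ are drawn independently in each period, so $a(t)$ is a Markov chain. Call its kernel $K$. Each unilateral deviation is proposed with probability $1/(5m)$.

*Step 2: low temperatures.* Suppose $\beta>k/3$. Every deviation from $o$ has gain $-1/2$. The probability of leaving $o$ within $e^{m/3}$ periods is therefore at most $e^{m/3}e^{-k/6}=e^{(2-m)/3}$, which proves the claim in this case. From now on, assume $\beta\le k/3$.

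*Step 3: drift off the staircase.* Let $\gamma=m/20\ge2$. Let $\nu_j(a)$ count the coordinates in which $a$ agrees with $a^j$, and put

$$F(a)=\sum_{j=0}^k\gamma^{\nu_j(a)}.$$

On the staircase, $F\ge\gamma^4$. Off the staircase, at most 16 of the $\nu_j$ are positive and none exceeds 3. There, $F\le16\gamma^3+k+1\le\gamma^4/4$ for large $m$.

Let $a$ be off the staircase. In one step, $\nu_j$ rises by one with probability at most $1/m$. If $\nu_j(a)\ge1$, then $a\ne o$, so $\phi(a)=0$ and all deviations have nonnegative gain. In that case $\nu_j$ falls by one with probability at least $1/10$. The expected change in $\gamma^{\nu_j}$ is then at most $\gamma^{\nu_j}(\gamma/m-1/20)=0$. If $\nu_j(a)=0$, the expected change is at most $\gamma/m=1/20$. Summing over $j$ gives $(KF-F)(a)\le m$.

Define $f=F$ off the staircase, and on it put

$$f(a^j)=\frac{\gamma^4}2\Bigl(1+\sum_{i=1}^j\Delta_i\Bigr),\qquad \Delta_i=\frac1k\left(\frac32\right)^{\min\{0,\,i-k/2\}}\quad(1\le i\le k).$$

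Then $\gamma^4/2\le f\le\gamma^4$ on the staircase, so $0\le f\le F$ everywhere. Thus $Kf-f\le m$ off the staircase. Moreover, every step that leaves the staircase lowers $f$ by at least $\gamma^4/4$.

*Step 4: drift on the staircase.* Set $\Delta_0=\Delta_{k+1}=0$. The steps along the staircase contribute

$$\frac{\gamma^4}{10m}\,(u_+\Delta_{j+1}-u_-\Delta_j)\tag{6}$$

to $(Kf-f)(a^j)$, where $u_+=\frac14\sigma(\beta/k)+\frac34\sigma(-\beta)$ and $u_-=\sigma(-\beta/k)$.

If $\beta\le3$, the probability of leaving the staircase is at least $\frac{4m-2}{5m}\sigma(-3)\ge\frac1{50}$. For large $m$ and every $j$, it follows that

$$(Kf-f)(a^j)\le-\frac{\gamma^4}{200}+\frac{\gamma^4}{10mk}\le-\frac{\gamma^4}{100mk}.$$

If $3<\beta\le k/3$, then $u_+\le1/5$ and $u_-\ge2/5$. For $j\ge1$ we have $\Delta_{j+1}\le\frac32\Delta_j$, so (6) is at most $-\gamma^4\Delta_j/(100m)$. This bound equals $-\gamma^4/(100mk)$ when $j>k/2$. For $j=0$, expression (6) is at most $m$ for large $m$, because $\Delta_1$ is exponentially small. Steps that leave the staircase only lower the drift.

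*Step 5: summation.* The profiles with $\phi>1/2$ are exactly the $a^j$ with $j>k/2$. With $c=1/(400\cdot20^4)$, Steps 3 and 4 give

$$Kf-f\le m-cm^2\,\mathbf 1\{\phi>1/2\}\qquad\text{on }\mathcal A .$$

Take expectations along the chain and sum over $t=0,\dots,T-1$. Since $f\ge0$ and $f(o)=k+1\le4m$,

$$cm^2\sum_{t=0}^{T-1}\Pr[\phi(a(t))>1/2]\le mT+4m\le5mT .$$

This proves part (1). ∎

## References

Arslan, G., & Yüksel, S. (2017). Decentralized Q-learning for stochastic teams and games. *IEEE Transactions on Automatic Control*, 62(4), 1545–1558.

Blume, L. (1993). The statistical mechanics of strategic interaction. *Games and Economic Behavior*, 5, 387–424.

Collins, B. C., Hines, L., Barboza, G., & Brown, P. N. (2021). Robust stochastic stability in dynamic and reactive environments. arXiv:2103.13475.

Foster, D. P., & Young, H. P. (2006). Regret testing: learning to play Nash equilibrium without knowing you have an opponent. *Theoretical Economics*, 1, 341–367.

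Li, C., Xing, Y., He, F., & Cheng, D. (2020). A strategic learning algorithm for state-based games. *Automatica*, 113, 108615. arXiv:1809.05797.

Maddux, A., Ouhamma, R., & Kamgarpour, M. (2024). Finite-time convergence to an ε-efficient Nash equilibrium in potential games. arXiv:2405.15497.

Marden, J. R. (2012). State based potential games. *Automatica*, 48(12), 3075–3088.

Marden, J. R., & Shamma, J. S. (2012). Revisiting log-linear learning: asynchrony, completeness and payoff-based implementation. *Games and Economic Behavior*, 75, 788–808.

Marden, J. R., & Wierman, A. (2013). Overcoming the limitations of utility design for multiagent systems. *IEEE Transactions on Automatic Control*, 58(6), 1402–1415.

Marden, J. R., Young, H. P., & Pao, L. Y. (2014). Achieving Pareto optimality through distributed learning. *SIAM Journal on Control and Optimization*, 52(5), 2753–2770.

Monderer, D., & Shapley, L. S. (1996). Potential games. *Games and Economic Behavior*, 14, 124–143.

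Panageas, I., Patris, N., Skoulakis, S., & Cevher, V. (2023). Exponential lower bounds for fictitious play in potential games. arXiv:2310.02387.

Pradelski, B. S. R., & Young, H. P. (2012). Learning efficient Nash equilibria in distributed systems. *Games and Economic Behavior*, 75, 882–897.

Rochet, J.-C. (1987). A necessary and sufficient condition for rationalizability in a quasi-linear context. *Journal of Mathematical Economics*, 16, 191–200.

Willems, J. C. (1972). Dissipative dynamical systems, part I: general theory. *Archive for Rational Mechanics and Analysis*, 45, 321–351.

Young, H. P. (2009). Learning by trial and error. *Games and Economic Behavior*, 65, 626–643.

Zhang, R., Zardini, G., Ozdaglar, A., Shamma, J., & Li, N. (2024). Equilibrium selection for multi-agent reinforcement learning: a unified framework. arXiv:2406.08844.
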